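# Identification Under Effective Secrecy With a Markov Reference: The Capacity Can Be Any Positive Upper Semicomputable Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification over a discrete memoryless wiretap channel is studied under semantic effective secrecy when the warden expects a stationary first-order Markov chain with positive transition probabilities. For an i.i.d. reference, Ibrahim et al. gave a single-letter capacity formula for more capable channels. We show that no computable formula extends it to Markov references.

For every integer $K\ge2$ we construct one degraded memoryless channel with rational entries and the following property. For all upper semicomputable numbers $\gamma_0>0$ and $\gamma_1$ with $\gamma_0+1/K\le\gamma_1\le K$, some rational Markov reference makes the effectively secret transmission capacity equal to $\gamma_0$ and the effectively secret identification capacity equal to $\gamma_1$. Thus the identification capacity can be non-computable while the transmission capacity is exactly one bit.

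We also prove a multi-letter capacity theorem, assuming that an optimal ergodic input gives the receiver strictly more information than the warden. Under this assumption, the identification capacities of rational instances are exactly the positive upper semicomputable numbers.

**Index Terms:** identification capacity, effective secrecy, stealth, Markov reference, computability.

## I. Introduction

In identification, the receiver Bob only has to decide whether the sender Alice sent one message of his choosing. With stochastic encoding, the number of messages can grow doubly exponentially in the block length [2]. Secrecy does not reduce the rate, provided that secret transmission at some positive rate is possible [3].

Effective secrecy, introduced by Hou and Kramer [4], also demands stealth: the observation of the warden Willie must resemble a prescribed reference distribution. Ibrahim, Rosenberger, Bash, Deppe, Ferrara and Pereg [1] studied effectively secret identification (ESID); see also the survey [5]. For an i.i.d. reference $Q_Z^n$ and a more capable channel, their upper and lower bounds meet at

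$$
\max\{I(X;Y):\ P_XW_{Z|X}=Q_Z\}. \tag{1}
$$

Their code combines a positive-rate code for effectively secret transmission (EST) with a code for approximation of output statistics and transmission (AOST).

The model of [1] lets Willie choose any reference, but the results concern i.i.d. references. Innocent traffic usually has memory, and perfect steganography over a noiseless link is known to be possible with Markov covers [6]. One might therefore expect a computable version of (1) for a Markov reference, at least for degraded channels.

Here we show that there is none. We first prove that the natural multi-letter version of (1) is an upper bound, and that it is the capacity under a strict-advantage condition. For rational data it is upper semicomputable. We then show that every positive upper semicomputable number occurs. One degraded channel serves for a whole interval of values, and the transition probabilities of the references can be arbitrarily close to uniform. Within the stated range, the EST capacity can be prescribed separately, so the difficulty of identification is not inherited from secret transmission.

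The mechanism uses degenerate channels in the sense of [1], whose rows are linearly dependent. Over such a channel, correlation between neighboring outputs can force Alice to copy a value from one input letter to the next, although Willie learns nothing about that value. We use this to make every stationary stealthy input carry out a computation.

Earlier non-computability results concern finite-state channels [7], [8], quantum capacity [9], and Gaussian networks, whose capacities are exactly the nonnegative *lower* semicomputable numbers [10]. Our channel is classical and memoryless, with one sender and one legitimate receiver. Our statements are modeled on results of Hochman and Meyerovitch [11] and Hochman [12] for multidimensional shifts of finite type, but the proofs use no tilings. Evaluating Diophantine polynomials by matrix products is a classical idea from weighted automata [13]. The coding arguments adapt random identification codes [2], resolvability [14] and partial resolvability [15].

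Section II gives the preliminaries and Section III defines the codes. Section IV states the results, and Section V illustrates the mechanism. Section VI contains the proofs, and Section VII discusses the limits of the results.

## II. Background and Preliminaries

### A. Notation

Alphabets are finite, logarithms are binary, and $\mathbb N$ contains $0$. The output law of a channel $V$ with input law $P$ is $PV$, and $I(P;V)$ is the mutual information. For a stationary process $\mu$, the law of $n$ consecutive letters is $\mu_n$ and the entropy rate is $\bar H(\mu)$. For a discrete memoryless channel (DMC) $V$, subadditivity gives

$$
\bar I(\mu;V):=\lim_n\tfrac1nI(\mu_n;V^n)=\inf_n\tfrac1nI(\mu_n;V^n).
$$

This equals the output entropy rate minus the mean entropy of a row of $V$. Standard facts on ergodic processes can be found in [18].

### B. Channels and References

A wiretap channel has marginal DMCs $W_Y$ to Bob and $W_Z$ to Willie. It is *degraded* if $Z$ can be generated from $Y$, which implies that it is more capable.

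**Definition 1.** A *Markov reference* is a stationary first-order Markov chain $Q$ on $\mathcal Z$ whose transition probabilities are all positive. The set $\mathcal S(Q)$ consists of the stationary laws $\mu$ on $\mathcal X^{\mathbb Z}$ with $\mu_nW_Z^n=Q_n$ for all $n$. A channel or reference is *rational* if its transition probabilities are.

The following estimates are standard (cf. [14]).

**Lemma 1.** Let $V$ be a substochastic matrix with $V(y|x)\le2^rS(y)$ for a probability distribution $S$. If $x_1,\dots,x_N$ are drawn i.i.d. from $P$, then

$$
\mathbb E\Big\|\frac1N\sum_iV(\cdot|x_i)-PV\Big\|_1\le\sqrt{2^r/N}. \tag{2}
$$

For a Markov reference $Q$ there is a constant $C_Q$ such that every law $P'$ on $\mathcal Z^n$ satisfies

$$
D(P'\|Q_n)\le C_Q\,n\,\|P'-Q_n\|_1. \tag{3}
$$

*Proof.* The variance at $y$ is at most $2^rS(y)(PV)(y)/N$, and Cauchy–Schwarz gives (2). For (3), the ratio $f=P'/Q_n$ is at most $2^{O(n)}$, and $f\ln f-f+1\le|f-1|\max\{1,\ln f\}$. ∎

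### C. Computability

A real number is *upper semicomputable* if it is the limit of a computable nonincreasing sequence of rationals. It is *computable* if it can also be approached in this way from below.

Let $\mathcal H=\{1,\dots,q\}$. Number the words over $\mathcal H$ by $\nu(\text{empty word})=0$ and $\nu(wh)=q\nu(w)+h$. Fix a standard numbering of programs, and let $\mathcal F_e$ be the set of words enumerated by program $e$. A sequence *avoids* $\mathcal F_e$ if no block of consecutive letters, including the empty block, lies in $\mathcal F_e$. We use two classical theorems.

- **Davis–Putnam–Robinson–Matiyasevich theorem** [16]. There is an integer polynomial $\Phi$ such that $w\in\mathcal F_e$ if and only if $\Phi(e,\nu(w),y)=0$ for some $y\in\mathbb N^r$.
- **Kleene's recursion theorem** [17]. For every total computable $\psi:\mathbb N\to\mathbb N$ there is an $e$ with $\mathcal F_e=\mathcal F_{\psi(e)}$. It can be computed from a program for $\psi$.

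## III. Code Classes

The codes are those of [1], with $Q_n$ in place of $Q_Z^n$.

**Definition 2 (ESID code).** An ESID code consists of input laws $E_m$ on $\mathcal X^n$ and sets $\mathcal I_m\subseteq\mathcal Y^n$, $m=1,\dots,M$, such that for all $m$ and all $m'\ne m$,

$$
E_mW_Y^n(\mathcal I_m^c)\le\lambda_1,\qquad E_mW_Y^n(\mathcal I_{m'})\le\lambda_2,\qquad D(E_mW_Z^n\|Q_n)\le\delta .
$$

Its rate is $\frac1n\log\log M$, and $\delta$ is its *leakage*.

**Definition 3 (EST and AOST codes).** Both are transmission codes with rate $\frac1n\log M$ and maximal error probability $\lambda$. An EST code has a stochastic encoder and satisfies $D(E_mW_Z^n\|Q_n)\le\delta$ for every $m$. An AOST code has a deterministic encoder and satisfies $D(P_{Z^n}\|Q_n)\le\delta$ for a uniform message.

The capacities $\mathsf C_{\rm ESID}$, $\mathsf C_{\rm EST}$ and $\mathsf C_{\rm AOST}$ are the suprema of the rates achievable with vanishing errors and leakage. As in [1], a code with one message counts as having rate zero. All three capacities are therefore defined when $\mathcal S(Q)\ne\emptyset$.

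## IV. Results

We begin with a coding theorem. Let

$$
\Gamma_k=\frac1k\max\{I(P;W_Y^k):\ PW_Z^k=Q_k\},\qquad\Gamma=\inf_k\Gamma_k .
$$

For an i.i.d. reference, every $\Gamma_k$ equals (1).

**Theorem 1.** Let $Q$ be a Markov reference with $\mathcal S(Q)\neq\emptyset$. Then

$$
\Gamma=\lim_k\Gamma_k=\max_{\mu\in\mathcal S(Q)}\bar I(\mu;W_Y). \tag{4}
$$

All three capacities are at most $\Gamma$, even if leakage $o(n)$ is allowed. Suppose in addition that the following *strict-advantage condition* holds:

$$
\bar I(\mu;W_Z)<\bar I(\mu;W_Y)=\Gamma\quad\text{for some ergodic }\mu\in\mathcal S(Q). \tag{A}
$$

Then $\mathsf C_{\rm ESID}=\Gamma$, and all smaller rates are achievable with exponentially small leakage.

*Remark 1.* Some such condition is needed. If $W_Y=W_Z$, Pinsker's inequality shows that Bob cannot distinguish two stealthy messages, although $\Gamma$ may be positive.

The next theorem says that a Markov reference can impose any enumerable list of forbidden words on a part of the input that is hidden from Willie.

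**Theorem 2.** Let $\mathcal H$ be a finite alphabet and let $\eta\in(0,1)$ be rational. There is a rational DMC $\tilde W:\tilde{\mathcal X}\to\tilde{\mathcal Z}$ to Willie, whose input letters have a component $h\in\mathcal H$, and an algorithm that maps each program $e$ to a rational Markov reference $\tilde Q^e$, with these properties.

1. Under every $\mu\in\mathcal S(\tilde Q^e)$, the sequence $(h_t)$ avoids $\mathcal F_e$ almost surely.
2. Every sequence in $\mathcal H^{\mathbb Z}$ that avoids $\mathcal F_e$ can be completed to a random input whose output law is exactly $\tilde Q^e$. The completion is a shift-equivariant measurable function of that sequence and of an i.i.d. process.
3. All rows of $\tilde W$ have the same entropy $\tilde H\ge\log|\tilde{\mathcal Z}|-3\log(1+\eta)$. The transition probabilities of $\tilde Q^e$ lie between $(1-\eta)^2/|\tilde{\mathcal Z}|$ and $(1+\eta)^2/|\tilde{\mathcal Z}|$.

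Our main result is built on these two theorems.

**Theorem 3.** For every integer $K\ge2$ there is a rational degraded discrete memoryless wiretap channel with the following property. Let $\gamma_0,\gamma_1$ be upper semicomputable, with $\gamma_0>0$ and $\gamma_0+1/K\le\gamma_1\le K$. Then there is a rational Markov reference for which (A) holds and

$$
\mathsf C_{\rm EST}=\gamma_0,\qquad \mathsf C_{\rm ESID}=\mathsf C_{\rm AOST}=\gamma_1 .
$$

The reference can be computed from programs that approach $\gamma_0$ and $\gamma_1$ from above. Its transition probabilities lie between $(1-1/K)/|\mathcal Z|$ and $(1+1/K)/|\mathcal Z|$. The capacities are unchanged if leakage $o(n)$ is allowed.

**Corollary 1.** The ESID capacities of rational channels with rational Markov references that satisfy (A) are exactly the positive upper semicomputable numbers. All of them occur for degraded channels.

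*Proof.* Each $\Gamma_k$ is the maximum of a computable continuous function over a nonempty rational polytope, so it is computable uniformly in $k$. Hence $\Gamma$ is upper semicomputable, and (A) makes it positive. Conversely, given $\gamma_1>0$, choose $K$ with $2/K\le\gamma_1\le K$ and take $\gamma_0=1/K$. ∎

**Corollary 2.** Fix $K\ge3$ and the channel of Theorem 3.

1. For some rational Markov reference, $\mathsf C_{\rm EST}=1$ and $\mathsf C_{\rm ESID}$ is not computable. No computable sequence of achievable ESID rates has this capacity as its supremum.
2. No algorithm decides from a rational Markov reference whether $\mathsf C_{\rm ESID}=2$ or $\mathsf C_{\rm ESID}=K$, even under the promise that one of these holds and that $\mathsf C_{\rm EST}=1$.

*Proof.* Take $\gamma_0=1$. For the first claim, take $\gamma_1=3-\sum_i4^{-i}$, where $i\ge1$ runs over the indices of halting machines. This number is upper semicomputable and not computable, so it cannot be approached computably from below. For the second, given a machine, let the $i$th approximation of $\gamma_1$ be $2$ if the machine halts within $i$ steps, and $K$ otherwise. ∎

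A degenerate warden channel is necessary for $\Gamma$ to be non-computable.

**Proposition 1.** Let $Q$ be a Markov reference with $\mathcal S(Q)\ne\emptyset$. If the rows of $W_Z$ are linearly independent, then $0\le\Gamma_k-\Gamma\le\frac1k\log|\mathcal Z|$ for all $k$.

## V. Examples

### A. A Hidden Wire

A *probe* of a vector $v\in[-1,1]^k$ outputs one of the $2k$ signed standard basis vectors $z$, with probability

$$
\frac{1+\eta\langle z,v\rangle}{2k}.
$$

It thus reports one random coordinate of $v$ with noise. Its mean output is $\eta v/k$, and its entropy depends only on the multiset of the $|v_i|$.

Let $\ell$ be a multiple of three. Split $v\in\{\pm1\}^\ell$ into triples, and call the list of the products of the triples the *value* of $v$. This is additive secret sharing of $\ell/3$ bits.

Suppose that each input letter contains two words $v^-,v^+\in\{\pm1\}^\ell$, and that Willie receives independent probes $Z^-,Z^+$ of them. Let him expect the law

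$$
\Pr(Z_t^+=z,\ Z_{t+1}^-=z')=\frac{1+\eta^2\langle z,z'\rangle}{(2\ell)^2}. \tag{5}
$$

**Lemma 2.** If (5) holds, then $v_t^+=v_{t+1}^-$ almost surely. Conversely, if $v_t^+=v_{t+1}^-$ is uniform among the words with any given value, then (5) holds.

*Proof.* Memorylessness gives
$$\mathbb E\langle Z_t^+,Z_{t+1}^-\rangle=(\eta/\ell)^2\,\mathbb E\langle v_t^+,v_{t+1}^-\rangle .$$
Under (5), the left side is $\eta^2/\ell$. Hence $\mathbb E\langle v_t^+,v_{t+1}^-\rangle=\ell$, which forces equality of the words.

A uniform word $v$ with a given value has uniform, pairwise independent coordinates. Therefore $\mathbb E(1+\eta\langle z,v\rangle)(1+\eta\langle z',v\rangle)=1+\eta^2\langle z,z'\rangle$. ∎

### B. A Bit That Cannot Change

Take $\ell=3$, and admit the 32 inputs $(v^-,v^+)$ whose two words have the same value. Bob receives this bit, and Willie receives $(Z^-,Z^+)$.

For the uniform i.i.d. reference, Alice can draw all words independently given the bits. Every bit sequence is then perfectly stealthy, so $\mathsf C_{\rm ESID}=1$.

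Now let the reference make the pairs $(Z_t^+,Z_{t+1}^-)$ i.i.d. with law (5). This is a Markov reference on 36 letters with the same one-letter marginal. By Lemma 2, $\mathcal S(Q)$ is nonempty, and the bit is constant in time under each of its members. Theorem 1 gives $\mathsf C_{\rm ESID}=0$, however small $\eta>0$ is.

## VI. Proofs

### A. Proof of Theorem 1

**Lemma 3.** Let $P_n$ be input laws with $D(P_nW_Z^n\|Q_n)=o(n)$, and let $V$ be any DMC on $\mathcal X$. Then some $\mu\in\mathcal S(Q)$ satisfies $\limsup_n\frac1nI(P_n;V^n)\le\bar I(\mu;V)$.

*Proof.* Let $\bar P_{n,k}$ be the average of the marginals of $P_n$ on the windows of length $k$. Pass to a subsequence that attains the limit superior and on which $\bar P_{n,k}$ converges for every $k$. The limits are the marginals of a stationary law $\mu$.

Consider the event that the empirical $k$-block distribution of $Z^n$ is $\epsilon$-far from $Q_k$. Under $Q_n$ it has probability at most $2^{-cn}$ for some $c>0$ and all large $n$, by large deviations for finite Markov chains [19]. By data processing, its probability under $P_nW_Z^n$ is at most $(o(n)+1)/(cn)$. The mean of the empirical distribution is $\bar P_{n,k}W_Z^k$. Hence $\mu_kW_Z^k=Q_k$, and $\mu\in\mathcal S(Q)$.

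Mutual information over a DMC is subadditive over blocks and concave in the input law. Averaging over the $k$ offsets of a partition into blocks of length $k$ gives

$$
I(P_n;V^n)\le\frac nk\,I(\bar P_{n,k};V^k)+2k\log|\mathcal X| .
$$

Divide by $n$, let $n\to\infty$, and then let $k\to\infty$. ∎

Every $\mu\in\mathcal S(Q)$ satisfies $\bar I(\mu;W_Y)\le\Gamma_k$ for all $k$. Lemma 3, applied to maximizers for $\Gamma_n$, gives a $\mu$ with $\bar I(\mu;W_Y)\ge\limsup_n\Gamma_n$. This proves (4).

#### 1) Direct Part

Let $\mu$ satisfy (A), put $P=\mu_n$ and $P_Y=PW_Y^n$, and fix

$$
\bar I(\mu;W_Z)<R_0<R<R_1<R_2<\Gamma .
$$

For $x\in\mathcal X^n$, let $\mathcal B_x=\{y:W_Y^n(y|x)>2^{nR_2}P_Y(y)\}$. Then $P_Y(\mathcal B_x)\le2^{-nR_2}$. The input and output are jointly ergodic, so the ergodic and Shannon–McMillan–Breiman theorems give $\mathbb E\,W_Y^n(\mathcal B_{X^n}^c|X^n)\to0$.

Since $Q$ is Markov, $D(W_Z^n(\cdot|x)\|Q_n)$ is, up to $O(1)$, a sum of a fixed function of the pairs $(x_{t-1},x_t)$. Its mean is $I(P;W_Z^n)$. By the ergodic theorem and Markov's inequality, there are thus $\epsilon_n\to0$ such that

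$$
\mathcal A=\{x:\ W_Y^n(\mathcal B_x^c|x)\le\epsilon_n,\ \ D(W_Z^n(\cdot|x)\|Q_n)\le nR_0\}
$$

has probability $p=P(\mathcal A)\to1$.

*Codebook generation.* Let $M=\lceil2^{2^{nR}}\rceil$ and $N=\lceil2^{nR_1}\rceil$. Draw words $x_{m,i}$, $m\le2M$, $i\le N$, independently from $P(\cdot|\mathcal A)$.

*Encoding and decoding.* With probability $p$, Alice sends a uniformly chosen word from list $m$. Otherwise she draws from $P(\cdot|\mathcal A^c)$. Bob uses $\mathcal I_m=\bigcup_i\mathcal B_{x_{m,i}}$.

*Error analysis.* The missed-identification probability is at most $\epsilon_n+1-p$.

For $m'\ne m$, condition on list $m'$. The numbers $W_Y^n(\mathcal I_{m'}|x_{m,i})$ are i.i.d. in $[0,1]$, with mean at most $N2^{-nR_2}/p$. By Hoeffding's inequality, their average exceeds its mean by $1/n$ with probability at most $\exp(-2N/n^2)$. Since $R<R_1$, a union bound over all pairs shows that, with probability tending to one,
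$$\lambda_2\le N2^{-nR_2}+1/n+1-p .$$

*Leakage.* Fix $x\in\mathcal A$. The function $z\mapsto\log\big(W_Z^n(z|x)/Q_n(z)\big)$ has bounded differences on the support of $W_Z^n(\cdot|x)$, uniformly in $x$ and $n$. Its mean is at most $nR_0$. By McDiarmid's inequality, it exceeds $nR$ with probability at most $2^{-cn}$, for some $c>0$.

Truncate the channel at this level and apply (2). The mean of $E_m$ over the codebook is $P$, so

$$
\mathbb E\|E_mW_Z^n-Q_n\|_1\le\sqrt{2^{nR}/N}+2\cdot2^{-cn}=:\Delta_n .
$$

With probability at least $1/2$, the average of these distances over the $2M$ messages is at most $2\Delta_n$. Then $M$ messages have distance at most $4\Delta_n$. Keep those messages. By (3), their leakage is exponentially small.

#### 2) Converse Part

For EST and AOST codes, the input law under a uniform message has leakage $o(n)$. Fano's inequality and Lemma 3 bound the rate by $\Gamma$.

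For ESID codes, fix $\Gamma<R'<R$ and put $S_m=E_mW_Y^n$. Lemma 3, applied to the worst message, gives $I(E_m;W_Y^n)\le n(\Gamma+o(1))$ uniformly in $m$. Define

$$
V_m(y|x)=W_Y^n(y|x)\,\mathbf 1\{W_Y^n(y|x)\le2^{nR'}S_m(y)\}.
$$

The negative part of an information density has mean less than one. Markov's inequality therefore shows that $E_mV_m$ has mass at least $2c$ for large $n$, where $c=(1-\Gamma/R')/3$.

By (2), some list of $N=\lceil2^{nR}\rceil$ words has an empirical law $\hat E_m$ with $\|\hat E_mV_m-E_mV_m\|_1\le c$. The pointwise minimum of these two measures has mass at least $c$. It is dominated by both $S_m$ and $\hat E_mW_Y^n$.

Suppose that $j=\lceil2/c\rceil$ messages share a list. Remove from each of their decision sets the other $j-1$ sets. The resulting sets are disjoint, and each has probability at least $c-\lambda_1-j\lambda_2$ under the output law of the list. For large $n$, these probabilities sum to more than one, a contradiction. Hence $M\le j|\mathcal X|^{nN}$, and the rate is at most $R+o(1)$. ∎

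### B. Proof of Theorem 2

We construct a linear recursion that can acquire a negative coordinate only at a forbidden word. The channel will force this recursion to describe the conditional means of certain bits, which cannot be negative.

#### 1) A Linear Recursion

Consider registers $(e,j,y)\in\mathbb N^{r+2}$ driven by letters $a=(h,c)$. Here $h\in\mathcal H$, and the control $c$ has four possible values.

| Control | New register contents |
|---|---|
| reset | $(e,0,0)$ |
| increment | $(e,0,(y_1+1,y_2,\dots,y_r))$ |
| rotate | $(e,0,(y_2,\dots,y_r,y_1))$ |
| read | $(e,qj+h,y)$ |

Let $f=(f_1,\dots,f_d)$ consist of $f_1=\Phi^2-1$ and all monomials of degree at most $2\deg\Phi$ in the registers. The updates are affine, so each acts on $f$ by a matrix with integer entries. For the letters $a$ without reset, divide these matrices by a common positive integer so that all absolute row sums are at most one. Call the results $M_a$. They do not depend on the program, since $e$ is treated as a variable.

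The program enters only through the rational vector

$$
\theta=f(e,0,0)/\|f(e,0,0)\|_\infty\in[-1,1]^d .
$$

For a sequence $(a_t)$ with a reset before every time, define

$$
\xi_t=\begin{cases}\theta&\text{if }c_t\text{ is reset},\\ M_{a_t}\xi_{t-1}&\text{otherwise.}\end{cases} \tag{6}
$$

Then $\|\xi_t\|_\infty\le1$, and $\xi_t$ is a positive multiple of $f$ evaluated at the current registers. The register $j$ encodes the block of $h$-letters under the current run of reads. Since $\Phi$ is integer-valued and the monomials are nonnegative, we obtain two facts.

- **(R1)** If $(h_t)$ avoids $\mathcal F_e$, then $\theta$ and all $\xi_t$ lie in $[0,1]^d$, whatever the controls are.
- **(R2)** For each $w\in\mathcal F_e$ there is a control word, starting with a reset and ending with $|w|$ reads, after which the first coordinate of $\xi_t$ is negative whenever the letters read spell $w$.

For (R2), use increments and rotations to load a solution $y$ of $\Phi(e,\nu(w),y)=0$.

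#### 2) The Channel and the Reference

Use the wire of Section V-A with $\ell=3(2d+2)$. Interpret the value of a word as $(\sigma,b,s,\bar s)$, with $\sigma,b\in\{0,1\}^d$ and $s,\bar s\in\{\pm1\}$. An input letter is

$$
\tilde x=(h,c,\tau,v^-,v^+),\qquad\tau\in\{\pm1\}.
$$

Superscripts $\pm$ refer to the values of $v^\pm$, and $\mathbf 1_a$ is the indicator of $(h,c)=a$. The *checks* are the following functions, for all choices of $h',c',a$ and $i$:

$$
\begin{aligned}
&\text{(C1)}&&\mathbf 1\{h=h'\}\big(\mathbf 1\{c=c'\}-\tfrac14\big),\\
&\text{(C2)}&&\mathbf 1_a\,(b^+-b^-)_i,\\
&\text{(C3)}&&\mathbf 1_a\,(\sigma^+-b^+)_i\ \text{ if $a$ is a reset},\qquad \mathbf 1_a\,(\sigma^+-M_a\sigma^-)_i\ \text{ otherwise}.
\end{aligned}
$$

They are bounded by $2$ in absolute value. Willie does not probe them directly. He probes the following *tests*, which take values in $[-1,1]$.

| Type | Test | Target mean |
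|---|---|---|
| open | $s^+$ | $0$ |
| before, for each $a$ | $s^-\,\mathbf 1_a\,s^+$ | $0$ |
| check, for each check $G$ | $s^-\,(G/2)\,\bar s^+$ | $0$ |
| after, for each $a$ | $\bar s^-\,\mathbf 1_a\,\bar s^+$ | $0$ |
| close | $\bar s^-$ | $0$ |
| parameter, for each $i$ | $b_i^+$ | $\theta_i$ |

These tests depend only on the tuple $\omega$ formed by $h$, $c$ and the two values. Let $\pi$ permute the set $\Omega$ of such tuples in a single cycle. For each test $T$ in the table and each $1\le k<|\Omega|$, add the *padding test* $\tau\,T(\pi^k\omega)$, with target mean $0$.

Write $\mathbf T=(T_1,\dots,T_J)$ for the full list and $\varphi$ for the vector of target means. Because of the padding, the multiset of the $|T_j(\tilde x)|$ does not depend on $\tilde x$.

The channel $\tilde W$ outputs independent probes $(Z^-,Z^+,Z^*)$ of $v^-$, $v^+$ and $\mathbf T(\tilde x)$. It does not depend on $e$.

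Under $\tilde Q^e$, the pairs $(Z_t^+,Z_{t+1}^-)$ have law (5), each $Z_t^*$ is a probe of $\varphi$, and all of these are independent. This is the stationary Markov chain in which $z'$ follows $z$ with probability

$$
\frac{\big(1+\eta^2\langle z^+,z'^-\rangle\big)\big(1+\eta\langle z'^*,\varphi\rangle\big)}{|\tilde{\mathcal Z}|}. \tag{7}
$$

Property 3 follows from (7), the padding, and the bound $\tilde W(z|\tilde x)\le(1+\eta)^3/|\tilde{\mathcal Z}|$.

The process $(Z_t^*)$ has its reference law if and only if

$$
\mathbb E\prod_{t\in B}T_{j_t}(\tilde X_t)=\prod_{t\in B}\varphi_{j_t} \tag{8}
$$

for every finite set $B$ of times and every choice of one test per time. Necessity follows by taking means of products of coordinates of the probes. Sufficiency follows by expanding the product of the probe probabilities.

#### 3) Every Stationary Stealthy Input Avoids $\mathcal F_e$

Let $\mu\in\mathcal S(\tilde Q^e)$. By Lemma 2, $v_t^+=v_{t+1}^-$ almost surely. Denote the common value by $(\sigma_t,b_t,s_t,\bar s_t)$.

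Apply (8) to consecutive tests of the types

$$
\text{open},\ \text{before},\dots,\text{before},\ \text{check},\ \text{after},\dots,\text{after},\ \text{close}, \tag{9}
$$

with the check at time $t$. Each sign occurs twice and cancels. The indicators can specify any letters in any finite window around $t$, so

$$
\mathbb E\big[G(\tilde X_t)\,\big|\,a_{t'},\ t'\ne t\big]=0\quad\text{for every check }G. \tag{10}
$$

Write $\mathbf a$ for the whole sequence $(a_t)$. We use (10) for each family of checks.

By (C1), each $c_t$ is uniform given all $h$-letters and all other controls. The controls are therefore i.i.d. uniform and independent of $(h_t)$.

By (C2), $\mathbb E[b_t|\mathbf a]$ does not depend on $t$. By (8) for one or two parameter tests, the variables $b_{t,i}$, $t\in\mathbb Z$, have mean $\theta_i$ and are uncorrelated. Their time averages converge to $\theta_i$ in $L^2$. Hence $\mathbb E[b_t|\mathbf a]=\theta$.

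By (C3), $\mathbb E[\sigma_t|\mathbf a]$ now obeys the recursion (6). Almost surely there is a reset before every time, so

$$
\xi_t=\mathbb E[\sigma_t|\mathbf a]\in[0,1]^d\quad\text{almost surely}. \tag{11}
$$

Suppose that some $w\in\mathcal F_e$ had positive probability. By independence, it would occur together with the control word of (R2) with positive probability. This contradicts (11) and proves property 1.

#### 4) Every Sequence Avoiding $\mathcal F_e$ Can Be Sent

Fix $(h_t)$ avoiding $\mathcal F_e$. Draw $c_t,\tau_t,s_t,\bar s_t$ uniformly and $b_{t,i}$ with mean $\theta_i$, all independently. Given these, draw the bits $\sigma_{t,i}$ independently with means $\xi_{t,i}$. These are valid probabilities by (R1). Finally, draw the words $v_t^+=v_{t+1}^-$ independently and uniformly among those with value $(\sigma_t,b_t,s_t,\bar s_t)$. This rule is shift-equivariant and can be driven by an i.i.d. process.

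Condition on everything except the last draw. By Lemma 2, the pairs $(Z_t^+,Z_{t+1}^-)$ are i.i.d. with law (5). The tests depend on the words only through their values, so these pairs are independent of $(Z_t^*)$. It remains to verify (8).

If only parameter tests occur, (8) holds by independence. In all other cases the right side is zero. If a padding test occurs at time $t$, averaging over $\tau_t$ makes the left side zero too.

Otherwise, average over the signs $s_t$ and $\bar s_t$. The result is zero unless every sign that occurs does so twice. By the table, the non-parameter tests must then form one or more disjoint intervals of the form (9), possibly without before or after tests. The signs cancel, leaving a product of checks, indicators $\mathbf 1_a$, and parameter bits.

A check at time $t$ uses $\sigma$ and $b$ only at the indices $t-1$ and $t$. Both neighboring times belong to its interval, so no other factor uses these variables. Given the controls, it is therefore independent of the other factors. There are two cases.

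- Some check is of type (C2) or (C3). Its conditional mean is zero by (6) and the choice of $b$, so the product has mean zero.
- All checks are of type (C1). Then no $\sigma$ occurs. The control at the time of a check appears in no other factor, and averaging over it gives zero.

This proves (8) and property 2. ∎

### C. Proof of Theorem 3

#### 1) Construction

Apply Theorem 2 with $\eta=1/(5K)$ and three *modes*, $\mathcal H=\{\text{idle},\text{public},\text{secret}\}$. Add a payload $u\in\{0,1\}^K$ to the input, and define two further outputs:

$$
Z'=\begin{cases}u&\text{if }h=\text{public},\\ \text{noise}&\text{otherwise},\end{cases}
\qquad
Y'=\begin{cases}u&\text{if }h=\text{secret},\\ \text{noise}&\text{otherwise}.\end{cases}
$$

Noise means an independent uniform element of $\{0,1\}^K$. Willie receives $Z=(\tilde Z,Z')$ and Bob receives $Y=(Z,Y')$. This channel is rational and degraded, and it depends only on $K$.

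Let $Q^e$ be the product of $\tilde Q^e$ and the uniform i.i.d. law for $Z'$. By property 3, its transition probabilities satisfy the stated bounds. The number

$$
\kappa_e=\bar H(\tilde Q^e)-\tilde H\le3\log(1+\eta)\le1/K
$$

is computable uniformly in $e$. Put

$$
\beta=\gamma_0/K,\qquad\alpha_e=(\gamma_1-\kappa_e)/K\ge\beta .
$$

Call a word $w$ *bad* if it has more than $\beta|w|+2$ secret letters or more than $\alpha_e|w|+2$ non-idle letters. Since $\beta$ and $\alpha_e$ are upper semicomputable, the bad words can be enumerated uniformly in $e$. The recursion theorem effectively provides an $e$ for which $\mathcal F_e$ is exactly the set of bad words. Fix this $e$ and drop it from the notation.

The all-idle sequence avoids $\mathcal F$. Its completion is stationary and has information rate $\kappa$ over $\tilde W$. Thus $\kappa\ge0$, and $0<\beta\le\alpha\le1$.

Define a sequence $h^\star$ as follows. Time $t$ is secret if $\lfloor(\beta/\alpha)\lfloor\alpha t\rfloor\rfloor$ increases from $t-1$ to $t$. It is public if $\lfloor\alpha t\rfloor$ increases but it is not secret, and it is idle otherwise. In every window of length $k$, the numbers of secret and non-idle letters are within $2$ of $\beta k$ and $\alpha k$. In particular, $h^\star$ avoids $\mathcal F$.

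#### 2) The ESID Capacity

Let $\mu\in\mathcal S(Q)$, and let $\rho_{\rm p},\rho_{\rm s}$ be the probabilities of the public and secret modes. Property 1 gives

$$
\rho_{\rm s}\le\beta,\qquad\rho_{\rm p}+\rho_{\rm s}\le\alpha. \tag{12}
$$

Bob's output has entropy rate at most $\bar H(\tilde Q)+2K$, and $H(Y_1|X_1)=\tilde H+2K-K(\rho_{\rm p}+\rho_{\rm s})$. Together with the corresponding computation for Willie, this gives

$$
\bar I(\mu;W_Y)\le\kappa+K(\rho_{\rm p}+\rho_{\rm s})\le\gamma_1,\qquad\bar I(\mu;W_Z)=\kappa+K\rho_{\rm p}. \tag{13}
$$

Now draw the modes from an ergodic measure on the orbit closure of $h^\star$. Such a measure exists by compactness, and the window counts give equality in (12). Complete the modes by property 2, and use i.i.d. uniform payloads. Call the resulting input $\mu^\star$.

It lies in $\mathcal S(Q)$. It is ergodic, being a factor of the product of an ergodic process and an i.i.d. process. Given the sequence $(\tilde X_t)$, the pairs $(Y'_t,Z'_t)$ are i.i.d. uniform, so equality holds in (13). Hence

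$$
\bar I(\mu^\star;W_Y)=\Gamma=\gamma_1,\qquad\bar I(\mu^\star;W_Z)=\gamma_1-\gamma_0 .
$$

Condition (A) holds, and Theorem 1 gives $\mathsf C_{\rm ESID}=\gamma_1$.

#### 3) The EST Capacity

Alice completes the fixed sequence $h^\star$ by property 2. She places the message in the payloads at the secret times and draws the other payloads uniformly. This sends at least $n\gamma_0-2K$ bits with zero error and zero leakage.

Conversely, take an EST code with a uniform message $\mathsf M$ and leakage $\delta=o(n)$. Given $X^n$, the sequence $Y'^n$ is independent of $(\mathsf M,Z^n)$. Fano's inequality gives

$$
(1-\lambda)\log M-1\le I(\mathsf M;Z^n)+I(\mathsf M;Y'^n|Z^n)\le\delta+I(X^n;Y'^n).
$$

By (12), the information rate from $X$ to $Y'$ is at most $K\rho_{\rm s}\le\gamma_0$ on $\mathcal S(Q)$. Lemma 3 yields $\mathsf C_{\rm EST}\le\gamma_0$.

#### 4) The AOST Capacity

The upper bound is part of Theorem 1. Under $\mu^\star_n$, both Bob's and Willie's information densities contain the term

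$$
\log\tilde W^n(\tilde Z^n|\tilde X^n)-\log\tilde Q_n(\tilde Z^n).
$$

Bob's adds $K$ for each non-idle time, and Willie's adds $K$ for each public time. Given the input, the first logarithm is a sum of independent bounded terms of mean $-\tilde H$. The second is a sum of independent bounded terms by (7). By Hoeffding's inequality, the two densities, divided by $n$, concentrate exponentially at $\gamma_1$ and $\gamma_1-\gamma_0$.

Fix $\gamma_1-\gamma_0<R<\gamma_1$ and draw $\lceil2^{nR}\rceil$ codewords independently from $\mu^\star_n$. Threshold decoding has exponentially small expected average error. Truncation and (2) give an exponentially small expected $\ell_1$-distance between Willie's output law and $Q_n$.

Fix a code for which both quantities are at most an exponentially small $\zeta_n$. Delete the codewords with error above $\sqrt{\zeta_n}$. They form a fraction of at most $\sqrt{\zeta_n}$, so the distance grows by at most $2\sqrt{\zeta_n}$. By (3), the leakage vanishes, and $\mathsf C_{\rm AOST}=\gamma_1$.

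All converses above allow leakage $o(n)$. ∎

### D. Proof of Proposition 1

Let $W_Z^\dagger$ be a right inverse of $W_Z$, and let $\mu\in\mathcal S(Q)$. The only solution of $PW_Z^k=Q_k$ is $P=Q_k(W_Z^\dagger)^{\otimes k}$. It equals $\mu_k$, so $\Gamma_k=I(\mu_k;W_Y^k)/k$.

Cut a block at any position and view $Q_n$ as a matrix indexed by the two parts. By the Markov property, its rank is at most $|\mathcal Z|$. The same holds for Bob's output law $Q_n(W_Z^\dagger W_Y)^{\otimes n}$.

A joint law of rank at most $|\mathcal Z|$ has mutual information at most $\log|\mathcal Z|$. Indeed, fix its conditional law and its second marginal. The mutual information is then linear on the polytope of compatible first marginals, and each vertex has at most $|\mathcal Z|$ atoms.

Consequently, $H(Y^{jk})\ge jH(Y^k)-(j-1)\log|\mathcal Z|$. Subtract $jkH(Y_1|X_1)$, divide by $jk$, and let $j\to\infty$. ∎

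## VII. Summary and Discussion

We extended the capacity formula (1) to Markov references under the strict-advantage condition, and determined which numbers the resulting capacity can be for rational data. It can be any positive upper semicomputable number, already for degraded channels. The i.i.d. assumption of [1] therefore cannot be relaxed to first-order Markov references, over all channels, while keeping a computable formula for the ESID, EST or AOST capacity.

The references used have very short memory: the letters before any given time are independent of the letters after it. Nevertheless, longer blocks keep exposing new constraints on the input. The upper bounds $\Gamma_k$ converge to the capacity, but in the instance of Corollary 2 no computable sequence of achievability bounds does.

The results have three limitations. The alphabets come from a universal Diophantine polynomial and are very large. The references attain the largest correlation that the wire can produce, so nothing is claimed for generic references or for leakage that grows linearly in $n$. Finally, we do not address the gap between the bounds of [1] for i.i.d. references. It would be interesting to know whether the capacity is always computable when Willie's output is binary.
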